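# Approximating Partition Functions by Completing Combinatorial Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Vembu (2009) gave a randomised approximation scheme for the partition function of a structured prediction model whose outputs can be sampled uniformly. Its cost grows as $\exp(2BR)$, where $B$ and $R$ bound the norms of the parameters and the features. Later improvements to annealing leave this factor in place. We consider outputs made of $n$ parts, a sampler that completes partial outputs uniformly, and a covariance parameter $\eta$ of the uniform distribution. We prove two results:

(i) Suppose the multiplicative weights of the parts are within a factor $\Lambda$ of each other. If $(\Lambda-1)\eta\le1$, polynomially many calls to the sampler suffice. If $(\Lambda-1)\eta>1$, exponentially many are necessary in the worst case.

(ii) For $\eta\ge1$ and $B\le R$, the optimal number of calls is $\exp(\Theta(\min\{\eta B^2,BR\}))$, up to polynomial factors.

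One consequence is a fully polynomial randomised approximation scheme (FPRAS) for $d$-dimensional permanents, and for their analogue over $d$ arbitrary matroids. It holds for every $d$ and for weights within a factor $\sqrt n$.

## 1 Introduction

Training an exponential family model on a combinatorial output set $\mathcal Y$ requires the partition function $Z=\sum_{y\in\mathcal Y}\exp\langle\phi(x,y),w\rangle$. Assume that $\|\phi\|\le R$ and $\|w\|\le B$. The main result of Chapter 6 of Vembu (2009), which also appears in Vembu et al. (2009), is that a uniform sampler for $\mathcal Y$ suffices to approximate $Z$ within a factor $1\pm\epsilon$.

That scheme draws $O(\lceil BR\rceil^2\epsilon^{-2})$ samples from Gibbs distributions, and each one costs up to $\exp(2BR)$ uniform samples in expectation. For routes through $n$ places we have $R=\sqrt n$, so the bound is polynomial only when $B=O(\ln n/\sqrt n)$.

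### 1.1 Why Complete Partial Structures?

The number of Gibbs samples is now well understood. It was reduced by Štefankovič et al. (2009), Huber (2015) and Kolmogorov (2018), and Guo et al. (2026) proved matching upper and lower bounds over a wide range of parameters. These works take the Gibbs sampler as given, so they do not affect the exponential factor. Estimators that use independent draws from a fixed proposal must pay for the discrepancy between proposal and target (Block and Shetty, 2026).

The exponential factor arises because each uniform proposal discards the whole current structure. We instead keep some of its parts and draw the rest uniformly. This asks more of the sampler, but the requirement still concerns only the unweighted set $\mathcal Y$.

### 1.2 Goals and Contributions

Our goal is to determine how much such a sampler can achieve. The answer depends on a number $\eta$ determined by the first two moments of uniform completions.

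**A faster approximation scheme.** Theorem 4 is the main result. Under the condition $(\Lambda-1)\eta\le1$, its cost depends on the ratio $\Lambda$ between the weights of two *parts*, where the earlier cost depends on the ratio between two whole *structures*. The condition is needed only for partial structures that miss more than $n/\Lambda$ parts. The guarantee of Vembu (2009) follows as a special case.

**Matching lower bounds.** The constant $1$ in the condition is optimal for every $\Lambda>1$. Beyond it, the problem needs exponentially many calls (Theorem 1) and is NP-hard on explicit instances (Theorem 3). In terms of norms, the right exponent is $\min\{\eta B^2,BR\}$ (Corollaries 2 and 5).

**New tractable cases.** We verify the condition for alignments of any number of matroids, and for the cycles used in route prediction.

### 1.3 Outline

Section 2 fixes the model and Section 3 proves the lower bounds. Section 4 derives the approximation scheme from a spectral gap, which is established in Section 5. Section 6 treats specific structures. Two proofs are placed in appendices.

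### 1.4 Bibliographical Notes

Our parameter $\eta$ is a form of spectral independence (Anari et al., 2020), and our Markov chain is an instance of the field dynamics of Chen et al. (2021).

The closest earlier work is the pairwise mixing criterion of Chen et al. (2025) for downward closed families. Lemma 8 is essentially that criterion, applied to a particular measure. We prove it with the Bochner identity of Boudou et al. (2006) and Kondratiev et al. (2013); see Chen and Liu (2026a) for recent uses of this method. The estimator is annealed importance sampling (Neal, 2001), and we telescope its second moment as in Guo et al. (2026). The reduction in Appendix A follows the pattern of Sly (2010) and Galanis et al. (2024).

What we add is the passage from moments of uniform completions to arbitrary weights, the truncation at $n/\Lambda$ missing parts, the exact threshold, and the applications. The truncation is essential in Section 6, where the condition fails for nearly complete structures.

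## 2 Probabilistic Models with Parts

We fix the input $x$ and omit it from the notation. Each structure $y$ in the finite set $\mathcal Y$ has exactly $n$ *parts*, taken from a finite set $E$. Different structures may have the same parts. We write $e\in y$ if $e$ is a part of $y$, and $\psi(y)\in\{0,1\}^E$ for the indicator vector, whose norm is $R=\sqrt n$. Any binary feature map takes this form once we add parts of weight zero that record absent features.

We wish to approximate
$$Z=\sum_{y\in\mathcal Y}\exp\big(\langle w,\psi(y)\rangle+r(y)\big).$$
We say that $w$ has *ratio* $\Lambda\ge1$ if all $w_e$ lie in a known interval of length $\ln\Lambda$. The *remainder* $r$ is an arbitrary function with values in an interval of known length $A$.

A *partial structure* is a set $S\subseteq E$ for which $\mathcal Y_S=\{y:S\subseteq y\}$ is non-empty. It misses $k=k(S)=n-|S|$ parts. We abbreviate $S\cup\{e\}$ to $S+e$, $S\setminus\{e\}$ to $S-e$, and $\max\{a,0\}$ to $a_+$.

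**Assumption 1 (completion).** The number $|\mathcal Y|$ is known. Given a partial structure $S$, a sampler draws $y$ uniformly from $\mathcal Y_S$ and reports the parts of $y$ and the value $r(y)$.

**Definition 1.** Let $y$ be uniform on $\mathcal Y_S$ and let $p_e=\Pr(e\in y)$. Then $\eta(S)$ is the least $\eta\ge0$ such that
$$\operatorname{Var}\Big(\sum_{e\in y\setminus S}v_e\Big)\le(1+\eta)\sum_{e\notin S}p_ev_e^2\qquad\text{for all }v\in\mathbb R^E.\tag{1}$$

This number does not involve $w$. It is determined by $|\mathcal Y_S|$, $\sum_{y\in\mathcal Y_S}\psi(y)$ and $\sum_{y\in\mathcal Y_S}\psi(y)\psi(y)^\top$, the three quantities in the counting assumption of Vembu (2009). It is zero if the parts are chosen independently from $n$ disjoint groups. The Cauchy–Schwarz inequality always gives $\eta(S)\le k$.

## 3 Hardness of Approximating the Partition Function

In this section $r=0$. An algorithm is given $n$, $E$, $w$ and $|\mathcal Y|$, and may call the sampler adaptively. It *succeeds* on an instance if its output is within a factor $2$ of $Z$ with probability at least $3/4$.

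**Theorem 1.** *Fix $\Lambda>1$ and $\eta$ with $(\Lambda-1)\eta>1$. There is $c>0$ such that, for all large $n$, no algorithm making at most $e^{cn}$ calls succeeds on all instances with $w\in\{0,\ln\Lambda\}^E$ and $\max_S\eta(S)\le\eta$. This holds even with $|E|=O(n)$.*

*Proof.* We hide a word whose influence the sampler cannot detect, but which dominates $Z$.

*Construction.* The hypothesis says that $1/\Lambda<\eta/(1+\eta)$. Fix a rational $t$ strictly between these numbers. Then fix a rational $\alpha>0$ so small that
$$\alpha+t<1,\qquad(1-t)(1-2\alpha)(1+\eta)\ge1,\qquad\kappa:=\frac{(1-2\alpha)\Lambda t}{1+\Lambda\alpha}>1.$$
Let $q$ be a large constant, and put $m=\lceil n/q\rceil$.

Structures are words in $\{0,\dots,q\}^n$, and parts are pairs (position, letter). The letter $0$ has weight $0$ and the other letters have weight $\ln\Lambda$. Under the distribution $\mu_0$ the letters are independent, with probabilities proportional to $1$ for the letter $0$ and to $\alpha/q$ for each other letter.

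For $u\in\{1,\dots,q\}^n$, let $M(y)$ count the positions where $y$ agrees with $u$. Under $\mu_0$, a position agrees with odds
$$\theta=\frac{\alpha/q}{1+\alpha-\alpha/q}\in\Big[\frac{\alpha}{2q},\frac\alpha q\Big].$$
Define
$$s(i)=\theta+\min\Big\{\frac{t\,(i+1-4m)_+}{n},\ \alpha\Big\},\qquad g(M)=\prod_{i=0}^{M-1}\frac{s(i)}\theta,\qquad\mu_u(y)\propto\mu_0(y)\,g(M(y)).$$
Note that $g(M)=1$ for $M\le4m$. All probabilities are rational. By repeating words, we realise $\mu_0$ and every $\mu_u$ as uniform distributions on sets of one common size.

Fix $S$ with $k$ free positions and $j$ agreements. Let $N$ be the number of agreements among the free positions. Under $\mu_u(\cdot\mid S)$,
$$(i+1)\Pr(N=i+1)=b(i)\Pr(N=i),\qquad b(i)=(k-i)\,s(j+i).\tag{2}$$
The same holds under $\mu_0(\cdot\mid S)$ with $s$ replaced by $\theta$.

*The covariance bound.* For $\mu_0$ we have $\eta(S)=0$. For $\mu_u$, take $k\ge1$. Equation (2) gives $\mathbb EN=\mathbb E\,b(N)$ and $\mathbb EN^2=\mathbb E[(N+1)b(N)]$, so
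$$\operatorname{Var}N=\mathbb EN+\operatorname{Cov}(N,b(N)).$$
The function $b(i)-ti$ is non-increasing on $\{0,\dots,k\}$, so the covariance is at most $t\operatorname{Var}N$. Also $p:=\mathbb EN/k\le\max s\le2\alpha$. Hence
$$\frac{\operatorname{Var}N}{k}\le\frac{p}{1-t}\le(1+\eta)\,p(1-p).$$

Let $I_i$ indicate agreement at the free position $i$. These indicators are exchangeable. Their law is log-supermodular because $s$ is non-decreasing, so they are non-negatively correlated (Fortuin et al., 1971). Their covariance matrix therefore has non-negative entries, and its largest eigenvalue is its row sum $\operatorname{Var}N/k$.

Let $X_i$ be any function of the letter at position $i$. Given the indicators, the letters are independent, and the law of the $i$-th letter depends only on $I_i$. Thus
$$\operatorname{Var}\sum_iX_i\le\sum_i\mathbb E\operatorname{Var}(X_i\mid I_i)+(1+\eta)\sum_i\operatorname{Var}\mathbb E(X_i\mid I_i)\le(1+\eta)\sum_i\mathbb EX_i^2,$$
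which is (1).

*The samplers are indistinguishable.* Suppose $j\le2m$. Then $b(i)\le\alpha m+t(i+1)$. By (2), under both laws,
$$\Pr(N=i+1)\le(\alpha+t)\Pr(N=i)\qquad\text{for }i\ge m.$$
So $\Pr(N>2m)=e^{-\Omega(n)}$ under both. Conditioned on $N\le2m$ the two laws coincide, because $g=1$ there. Their total variation distance is thus $e^{-\Omega(n)}$.

Choose $u$ uniformly at random. For a fixed $S$, a Chernoff bound gives $\Pr(j>2m)\le e^{-n/(3q)}$. In a run against $\mu_0$ the queries are independent of $u$. Runs of at most $Q$ calls against $\mu_0$ and $\mu_u$ can therefore be coupled to agree except with probability $Qe^{-\Omega(n)}$.

*The partition functions differ.* Reweighting $\mu_0$ by $\exp\langle w,\psi\rangle$ gives a product law $\mu'$. Its agreement odds are $\Lambda'\theta$, where $\max\{1,\Lambda/(1+\Lambda\alpha)\}\le\Lambda'\le\Lambda$. The two partition functions satisfy
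$$Z_u/Z_0=\mathbb E_{\mu'}g(M)\big/\mathbb E_{\mu_0}g(M).$$
The previous step with $S=\emptyset$ gives $\mu_u(M\le4m)\ge1/2$ for large $n$. Hence the denominator is at most $2$.

For the numerator, put $\ell=\lfloor\alpha n\rfloor$ and $M_*=4m+\ell$. For large $q$ and $n$ we have $M_*\le2\alpha n$, and then
$$g(M_*)\ge\Big(\frac t{n\theta}\Big)^\ell\ell!,\qquad\binom n{M_*}\ge\frac{((1-2\alpha)n)^{M_*}}{\ell!\,n^{4m}}.$$
It follows that
$$\mathbb E_{\mu'}g(M)\ge\binom n{M_*}(\Lambda'\theta)^{M_*}e^{-\Lambda\theta n}g(M_*)\ge\kappa^\ell\big((1-2\alpha)\theta\big)^{4m}e^{-\Lambda\theta n}.$$
For large $n$, the logarithm of the right side is at least $n(\alpha\ln\kappa-O(q^{-1}\ln q))$. We choose $q$ so that the bracket is positive. Then $Z_u>4Z_0$, and a successful algorithm must give different outputs in the two runs with probability at least $1/2$. This forces $Q=e^{\Omega(n)}$. ∎

Splitting each part into copies turns this into a bound in terms of norms.

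**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Let $\eta\ge1$, $B\le R=\sqrt n$ and $D=\min\{\eta B^2,BR\}\ge1/c$. An algorithm that succeeds whenever $\|w\|\le B$ and $\max_S\eta(S)\le\eta$ needs at least $e^{cD}$ calls in the worst case.*

*Proof.* Take the instances of Theorem 1 with ratio $3$, covariance parameter $1$ and $n'$ parts. They satisfy $\|w\|^2\le c_1n'$ for a constant $c_1\ge1$. Put
$$\ell=\big\lfloor\min\{(1+\eta)/2,\ R/B\}\big\rfloor\ge1,\qquad n'=\lfloor\ell B^2/c_1\rfloor.$$
Replace each part $e$ by $\ell$ copies of weight $w_e/\ell$ that always occur together. Since $\ell n'\le n$, we can pad each structure to $n$ parts with fixed parts of weight zero.

The value $Z$ is unchanged, and one call to the old sampler simulates a call to the new one. The squared norm of the weights is at most $c_1n'/\ell\le B^2$. By Cauchy–Schwarz, $1+\eta(S)\le2\ell\le1+\eta$. Finally, $\ell B^2\ge D/4$, so $n'=\Omega(D)$. ∎

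Taking $\eta$ large shows that, without a covariance bound, a cost of $\exp(\Omega(BR))$ is unavoidable even with completions.

The threshold also persists when the instance is given explicitly. For the next statement we allow a general base distribution $\mu$ in place of the uniform one, and ask for $\mathbb E_\mu\exp\langle w,\psi\rangle$. Definition 1 and the proofs in Sections 4 and 5 apply unchanged to any $\mu$.

**Theorem 3.** *Fix a rational $\Lambda>1$ and $\eta$ with $(\Lambda-1)\eta>1$. There is a family of base distributions $\mu$, each specified by a graph, with these properties:*

1. *$\max_S\eta(S)\le\eta$;*
2. *completions can be sampled within total variation distance $\xi$ in time polynomial in $n$ and $1/\xi$;*
3. *approximating $\mathbb E_\mu\exp\langle w,\psi\rangle$ within a factor $2$ is NP-hard for $w\in\{0,\ln\Lambda\}^E$.*

The proof is in Appendix A.

## 4 Approximating the Partition Function Using Completions

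We now give an algorithm for the other side of the threshold, including the threshold itself.

**Theorem 4 (main result).** *Let $w$ have ratio $\Lambda$, and let $\delta\in[0,1]$ and $\epsilon\in(0,1]$ be given. Suppose that Assumption 1 holds and that*
$$(\Lambda-1)\,\eta(S)\le1-\delta\qquad\text{whenever }k(S)>n/\Lambda.\tag{3}$$
*Then $Z$ can be approximated within a factor $1\pm\epsilon$, with probability at least $4/5$, using*
$$O\Big(\frac{\Lambda\,(n\ln\Lambda+e^A)}{\epsilon^2}\,\min\Big\{\frac1\delta,\ n\Big\}\Big)$$
*calls to the sampler and $O(n)$ further arithmetic operations per call.*

To recover the setting of Vembu (2009), give all structures one common part of weight zero and put the whole score into $r$. Then $\Lambda=\delta=1$, $A=2BR$, and the sampler is an ordinary uniform sampler. The bound becomes $O(e^{2BR}\epsilon^{-2})$, the cost of plain Monte Carlo. The gain comes from moving the score out of $r$ and into the parts. For example, if $r=0$ and $\Lambda>1$ and $\delta>0$ are constants, then $O(n\epsilon^{-2})$ calls suffice, although the scores may range over an interval of length $\Theta(n)$.

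We first describe the estimator for $\delta>0$. Subtracting a constant from all $w_e$ changes $Z$ by a known factor, so assume $0\le w_e\le\ln\Lambda$. Then $H(y)=\langle w,\psi(y)\rangle$ lies in $[0,L]$, where $L=n\ln\Lambda$. Set
$$\gamma=\frac\delta{2\Lambda},\qquad T=1+\Big\lfloor\frac{400L}{\gamma\epsilon^2}\Big\rfloor,\qquad N=\Big\lceil\frac{40e^A}{\gamma\epsilon^2}\Big\rceil.$$

Let $z_t$ be the uniform average of $e^{tH/T}$, and let $\pi_t\propto e^{tH/T}$. For $0\le t\le T$, Theorem 7 below, applied to the weights $tw/T$, supplies a $\pi_t$-reversible Markov chain $K_t$. Each step uses one call, and $K_t$ contracts mean-zero functions in $L^2(\pi_t)$ by a factor $1-\gamma$.

Draw $y_0$ uniformly. For $t=1,\dots,T+2N$, draw $y_t$ from $K_{\min\{t,T\}}(y_{t-1},\cdot)$. Output
$$\hat Z=|\mathcal Y|\,\exp\Big(\frac1T\sum_{t=0}^{T-1}H(y_t)\Big)\cdot\frac1N\sum_{t=T+N+1}^{T+2N}e^{r(y_t)}.$$

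To analyse it, put $g_t=\pi_{t+1}/\pi_t$ and $W_t=\prod_{i<t}g_i(y_i)$, and define $u_t$ by
$$\pi_t(y)\,u_t(y)=\mathbb E\big[W_t^2\,\mathbf 1\{y_t=y\}\big].$$
Write $\|\cdot\|_t$ for the norm of $L^2(\pi_t)$. The proof of the theorem rests on a bound for $u_T$.

**Lemma 6.** $\|u_T\|_T\le\exp(0.095\,\epsilon^2)$.

*Proof.* Let $a=L/T\le\gamma\epsilon^2/400$. Then $g_t\le e^a$. The variance $\sigma_t^2=\operatorname{Var}_{\pi_t}g_t$ satisfies $1+\sigma_t^2=z_tz_{t+2}/z_{t+1}^2$. The product of these terms telescopes, so
$$1+\sum_{t<T}\sigma_t^2\le\frac{z_{T+1}/z_T}{z_1/z_0}\le e^a\le1+2a.$$

Reversibility gives $u_{t+1}=K_{t+1}(g_tu_t)$, and $u_0=1$. Let $m_t$ and $s_t$ be the mean and standard deviation of $u_t$ under $\pi_t$. Then
$$m_{t+1}=\mathbb E_{\pi_t}[g_t^2u_t]=(1+\sigma_t^2)m_t+\mathbb E_{\pi_t}[(g_t^2-1)(u_t-m_t)]\le(1+\sigma_t^2)m_t+3\sigma_ts_t,$$
and
$$s_{t+1}\le(1-\gamma)\|g_tu_t-m_t\|_{t+1}\le(1-\gamma)\big(e^{a/2}\sigma_tm_t+e^{3a/2}s_t\big)\le3\sigma_tm_t+(1-\gamma/2)s_t.$$

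The coefficients in these two bounds form a symmetric non-negative $2\times2$ matrix. Since $6\sigma ms\le18\sigma^2m^2/\gamma+\gamma s^2/2$, its norm is at most $1+19\sigma_t^2/\gamma$. As $\|u_t\|_t^2=m_t^2+s_t^2$, we obtain $\|u_T\|_T\le\exp(38a/\gamma)$. ∎

*Proof (of Theorem 4).* Suppose first that $\delta\ge1/(2n)$. Let $h=e^r/\mathbb E_{\pi_T}e^r$, so that $0\le h\le e^A$ and $\operatorname{Var}_{\pi_T}h\le e^A$. Let $G$ be the average of $h$ over the last $N$ states. Then $\hat Z/Z=W_TG$. By induction on $t$, we have $\mathbb E[W_t\mathbf 1\{y_t=y\}]=\pi_t(y)$, and hence $\mathbb E\hat Z=Z$.

Put $J(y)=\mathbb E[G^2\mid y_{T+N}=y]\le e^{2A}$. In the stationary chain, the correlation of $h$ at lag $i$ is at most $(1-\gamma)^i$. Therefore $\mathbb E_{\pi_T}J\le1+2e^A/(\gamma N)$. Splitting $u_T$ into its mean and the rest gives
$$\mathbb E(\hat Z/Z)^2=\mathbb E_{\pi_T}\big[J\,K_T^Nu_T\big]\le\|u_T\|_T\Big(1+\frac{2e^A}{\gamma N}+e^{2A-\gamma N}\Big)\le e^{0.095\epsilon^2}(1+0.08\epsilon^2)\le1+\frac{\epsilon^2}5.$$
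Chebyshev's inequality gives the accuracy. The number of calls is $1+T+2N$.

If $\delta<1/(2n)$, replace each $e^{w_e}$ by $1+(1-\frac1{2n})(e^{w_e}-1)$, and reduce $\Lambda$ in the same way. Condition (3) now holds with $\delta=1/(2n)$. Each weight has decreased by at most $1/n$. We absorb the difference into $r$, which increases $A$ by at most $1$, and apply the first case. ∎

Arbitrary weights can be handled by clipping them to $[-\tau,\tau]$, where $\tau=\frac12\ln\Lambda>0$, and moving the excess into the remainder. If the original remainder is zero, the new one has
$$A\le\sum_e(|w_e|-\tau)_+\le\frac{\|w\|^2}{4\tau}.\tag{4}$$
This gives the upper bound that matches Corollary 2.

**Corollary 5.** *Let $r=0$, $\|w\|\le B$ and $\max_S\eta(S)\le\eta$, where $\eta\ge1$. Then $O(n^2\epsilon^{-2}\exp(\min\{\eta B^2,2BR\}))$ calls suffice.*

*Proof.* Take $\Lambda=1+1/\eta$ and $\delta=0$. Since $\ln\Lambda\ge1/(2\eta)$, inequality (4) gives $A\le\eta B^2$. Putting the whole score into the remainder instead gives $A\le2BR$. ∎

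## 5 Sampling Techniques

It remains to construct the Markov chains. Let $0\le w_e\le\ln\Lambda$, let $\pi\propto\exp\langle w,\psi\rangle$, and put $b_e=e^{w_e}-1\in[0,\Lambda-1]$.

### 5.1 A Markov Chain Based on Completions

From the state $y$, the chain $K$ moves as follows:

1. Keep each part $e\in y$ independently with probability $b_e/(1+b_e)$. Call the kept set $S$.
2. Move to a uniformly random element of $\mathcal Y_S$.

If $y\sim\pi$, the joint law of $(y,S)$ is proportional to $\mathbf 1\{S\subseteq y\}\prod_{e\in S}b_e$. Given $S$, the structure $y$ is therefore uniform on $\mathcal Y_S$. It follows that $K$ is $\pi$-reversible and positive semidefinite, with
$$\langle f,(I-K)f\rangle_\pi=\mathbb E\operatorname{Var}(f\mid S).\tag{5}$$
The law of $S$ is $\nu(S)\propto|\mathcal Y_S|\prod_{e\in S}b_e$. If $\nu(S)>0$ and $e,e'\notin S$ are distinct, then
$$\frac{\nu(S+e)}{\nu(S)}=b_ep_e,\qquad\frac{\nu(S+e+e')}{\nu(S)}=b_eb_{e'}p_{ee'},\tag{6}$$
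where $p_e$ and $p_{ee'}$ are inclusion probabilities in a uniform completion of $S$.

### 5.2 Spectral Gap Analysis

**Theorem 7.** *If (3) holds with $\delta>0$, the spectral gap of $K$ is at least $\delta/(2\Lambda)$.*

We first prove a Poincaré inequality for the kept set, restricted to the range where (3) applies. Let $k_0=\lfloor n/\Lambda\rfloor$ and
$$\mathcal F=\{S:\nu(S)>0,\ k(S)\ge k_0\}.$$
This family is closed under taking subsets. For $F:\mathcal F\to\mathbb R$, put
$$g_e(S)=F(S+e)-F(S),\qquad\mathcal E(F)=\sum_{S,e}\nu(S+e)\,g_e(S)^2.$$
Here and in the next proof, the added parts lie outside $S$, and a sum includes only terms whose sets all belong to $\mathcal F$.

**Lemma 8.** $\displaystyle\min_c\sum_{S\in\mathcal F}\nu(S)(F(S)-c)^2\le\mathcal E(F)/\delta$.

*Proof.* The self-adjoint operator on $L^2(\mathcal F,\nu)$ with quadratic form $\mathcal E$ is $\mathcal LF=U-V$, where
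$$U(S)=\sum_{e\in S}g_e(S-e),\qquad V(S)=\sum_e\frac{\nu(S+e)}{\nu(S)}\,g_e(S).$$
Reindexing the sums gives
$$\|U\|^2=\mathcal E(F)+\sum_{S,\,e\ne e'}\nu(S+e+e')\,g_e(S+e')\,g_{e'}(S+e),$$
$$\langle U,V\rangle=\sum_{S,\,e\ne e'}\nu(S+e+e')\,g_e(S)\,g_{e'}(S+e).$$
The second difference $d_{ee'}(S)=g_e(S+e')-g_e(S)$ is symmetric in $e$ and $e'$. Symmetrising the last sum, we obtain
$$\|\mathcal LF\|^2=\mathcal E(F)+\sum_{S,\,e\ne e'}\nu(S+e+e')\,d_{ee'}(S)^2-\sum_SQ(S),$$
where
$$Q(S)=\sum_{e\ne e'}\nu(S+e+e')\,g_e(S)g_{e'}(S)-\nu(S)V(S)^2.$$

If $k(S)\le k_0+1$, the sum in $Q(S)$ is empty, so $Q(S)\le0$. Otherwise (3) applies to $S$. Take $v_e=b_eg_e(S)$, with $v_e=0$ when $\nu(S+e)=0$. By (6), (1) and (3),
$$\frac{Q(S)}{\nu(S)}=\operatorname{Var}\Big(\sum_{e\in y\setminus S}v_e\Big)-\sum_ep_ev_e^2\le\eta(S)\sum_ep_eb_e^2g_e(S)^2\le(1-\delta)\sum_ep_eb_eg_e(S)^2.$$

Thus $\|\mathcal LF\|^2\ge\delta\,\mathcal E(F)$, and every non-zero eigenvalue of $\mathcal L$ is at least $\delta$. Every member of $\mathcal F$ is joined to $\emptyset$ by deletions, so the kernel of $\mathcal L$ consists of the constants. ∎

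*Proof (of Theorem 7).* Given $f:\mathcal Y\to\mathbb R$, let $F(S)$ be its average over $\mathcal Y_S$. For $e\notin S$ with $p_e>0$, we have $p_eg_e(S)=\operatorname{Cov}(f,\psi_e\mid S)$. Cauchy–Schwarz and (1) give
$$\sum_ep_eg_e(S)^2=\operatorname{Cov}\Big(f,\sum_eg_e(S)\psi_e\ \Big|\ S\Big)\le\Big(\operatorname{Var}(f\mid S)\,(1+\eta(S))\sum_ep_eg_e(S)^2\Big)^{1/2}.$$
Hence $\sum_ep_eg_e(S)^2\le(1+\eta(S))\operatorname{Var}(f\mid S)$. Only sets with $k(S)>k_0$ contribute to $\mathcal E(F)$, and for these $(\Lambda-1)(1+\eta(S))\le\Lambda-\delta$. Therefore
$$\mathcal E(F)\le(\Lambda-\delta)\,\mathbb E\operatorname{Var}(f\mid S).$$

We now remove the restriction to $\mathcal F$. Given *any* $y$, each part is discarded independently with probability at least $1/\Lambda$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So $\Pr(S\in\mathcal F\mid y)\ge1/2$ for every $y$. With the constant $c$ from Lemma 8,
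$$\tfrac12\operatorname{Var}_\pi f\le\mathbb E\big[\mathbf 1\{S\in\mathcal F\}(f(y)-c)^2\big]\le\mathbb E\operatorname{Var}(f\mid S)+\frac{\mathcal E(F)}\delta\le\frac\Lambda\delta\,\mathbb E\operatorname{Var}(f\mid S).$$
Together with (5), this proves the theorem. ∎

The uniform distribution has density at most $\Lambda^n$ with respect to $\pi$. Started from it, the chain is within total variation distance $\xi$ of $\pi$ after $O(\Lambda\delta^{-1}(n\ln\Lambda+\ln(2/\xi)))$ steps. When $r=0$, such samples also estimate the gradient $\nabla_w\ln Z=\mathbb E_\pi\psi$ needed for training.

## 6 Examples of Combinatorial Structures

We verify (3) for two families of output sets. In both, $\eta(S)=O(1/k)$, which allows $\Lambda$ of order $\sqrt n$.

### 6.1 Alignments and Multi-dimensional Assignments

Let $\mathcal Y_1,\dots,\mathcal Y_d$ be output sets whose structures have $n$ parts each. An *alignment* chooses a structure $y_j$ from each $\mathcal Y_j$ and arranges their parts into $n$ disjoint $d$-tuples, with one coordinate from each $y_j$. The tuples are the parts of the alignment, and each may carry its own weight. There are $(n!)^{d-1}\prod_j|\mathcal Y_j|$ alignments.

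A partial alignment $S$ projects to partial structures $S_1,\dots,S_d$. To complete it uniformly, complete each $S_j$ independently and arrange the new parts at random.

**Proposition 9.** *For $k\ge2$, we have $\eta(S)\le\max\{1/(k-1),\eta(S_1),\dots,\eta(S_d)\}$.*

*Proof.* For any output set, draw a uniform completion $y$ of $S$ and a uniform ordered pair $(e,e')$ of distinct parts of $y\setminus S$. Let $P_S$ be the reversible chain that moves from $e$ to $e'$. Its stationary law is $p_e/k$. For $v$ of mean zero under this law,
$$\operatorname{Var}\Big(\sum_{e\in y\setminus S}v_e\Big)=k\,\langle v,(I+(k-1)P_S)v\rangle,\qquad\sum_ep_ev_e^2=k\,\langle v,v\rangle.$$
Adding a constant to $v$ preserves the variance and increases the second expression. So the eigenvalues of $P_S$ on mean-zero functions lie in $[-1/(k-1),\ \eta(S)/(k-1)]$, and $\eta(S)$ is the least non-negative number with this property.

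For alignments, $P_S=P_{S_1}\otimes\dots\otimes P_{S_d}$. Each eigenvalue on mean-zero functions is thus a non-empty product of such eigenvalues of the factors, all of modulus at most $1$. If the product is positive, it has either a positive factor or two negative factors. In the first case it is at most $\eta(S_j)/(k-1)$ for some $j$. In the second it is at most $1/(k-1)^2$. ∎

We use three facts about a matroid given by an independence oracle (Anari et al., 2019). For its set of bases, every chain $P_S$ has second eigenvalue at most $0$, so $\eta(S)=0$. The bases containing a given independent set can be sampled within total variation distance $\xi$ in time polynomial in the size of the ground set and $\ln(1/\xi)$. Finally, the number of bases has an FPRAS.

**Corollary 10.** *Let $M_1,\dots,M_d$ be matroids of rank $n$ on $E_1,\dots,E_d$, and let $a:E_1\times\dots\times E_d\to[1,\sqrt n]$ be given by an evaluation oracle. Consider $\sum_y\prod_{e\in y}a(e)$, where $y$ ranges over the sets of $n$ tuples whose $j$-th coordinates form a basis of $M_j$ for every $j$. This sum has an FPRAS whose running time is polynomial in $d$, $\sum_j|E_j|$ and $1/\epsilon$.*

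*Proof.* Take $\Lambda=\sqrt n$. If $k>n/\Lambda=\Lambda$, Proposition 9 gives $(\Lambda-1)\eta(S)\le(\Lambda-1)/(k-1)\le1$. So Theorem 4 applies with $\delta=0$ and accuracy $\epsilon/3$.

Its number $Q$ of calls is fixed in advance. Simulate each call within total variation distance $1/(40Q)$, and estimate $|\mathcal Y|$ within $1\pm\epsilon/3$ with failure probability $1/40$. The total failure probability is at most $1/4$. ∎

For free matroids, the sum is the permanent of a $d$-dimensional tensor. For $d=2$, an FPRAS is known for all non-negative permanents (Jerrum et al., 2004), and for counting common bases of two matroids (Chen and Liu, 2026b). For $d\ge3$, some restriction on the weights is needed, since zero weights encode three-dimensional matching.

Barvinok and Samorodnitsky (2011) approximate the tensor permanent within a factor polynomial in $n$, for fixed $d$ and fixed $\Lambda$. Barvinok (2016) obtains relative error $\epsilon$ in quasi-polynomial time when all entries are close to $1$. Corollary 10 gives relative error $\epsilon$ in polynomial time for every $d$, with $\Lambda$ as large as $\sqrt n$. For fixed $\Lambda$, Theorem 4 reads only $O(n^2\epsilon^{-2})$ of the $n^d$ entries.

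### 6.2 Route Prediction

Let $\mathcal Y$ consist of the undirected cycles of length at least three on subsets of $n$ vertices. This is the output set for which Vembu (2009) shows that computing $Z$ exactly is NP-hard. As parts of a cycle we take its edges and the vertices it omits, the latter with weight zero. Every cycle then has $n$ parts.

**Proposition 11.** *For cycles, Assumption 1 can be met in polynomial time, and $\eta(S)\le c_0/k$ for all $k\ge1$, where $c_0$ is an absolute constant.*

The proof is in Appendix B. For $n>c_0$, condition (3) thus holds with $\Lambda=\sqrt{n/c_0}$ and $\delta=0$. By (4), the running time is a polynomial in $n$ and $1/\epsilon$ times $e^A$, where
$$A\le\sum_e\Big(|w_e|-\tfrac14\ln\frac n{c_0}\Big)_+\le\frac{B^2}{\ln(n/c_0)}.$$
The corresponding exponent in the earlier scheme is $2B\sqrt n$.

## 7 Conclusions

Uniform completions allow the partition function to be approximated with polynomially many calls when $(\Lambda-1)\eta\le1$, and no weaker condition on these two parameters does so. In terms of norms, they replace the exponent $BR$ by $\min\{\eta B^2,BR\}$, which is optimal up to a constant factor for $\eta\ge1$ and $B\le R$. Two questions remain open.

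**Individual output sets.** Our lower bounds concern the worst case among output sets with a given $\eta$. They do not show that $\sqrt n$ is the largest tractable ratio for multi-dimensional permanents.

**Rankings with pairwise features.** If the parts of a ranking are its ordered pairs, a completion is a linear extension of a partial order. A good covariance bound for random linear extensions would make Theorem 4 useful for this form of label ranking.

## Appendix A: Explicit Hard Instances

*Proof (of Theorem 3).* For a small $\rho>0$, define a law on three letters by
$$p_h(\pm)=\tfrac12\rho e^{\pm h},\qquad p_h(0)=1-\rho\cosh h.$$
Let $I(h)=\sum_s(\partial_hp_h(s))^2/p_h(s)$ and $c(h)=\ln(1+(\Lambda-1)\rho\cosh h)$. Then
$$I(0)=\rho,\qquad c''(0)=\frac{(\Lambda-1)\rho}{1+(\Lambda-1)\rho}.$$
Since $(\Lambda-1)\eta>1$, we can fix positive rationals $\rho,h_0,a',a$ with $\rho\cosh h_0<1$ and
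$$I(h)/\eta\le a'<a\le c''(h)\qquad\text{for }|h|\le h_0.$$

Given a simple graph $G$ on $m$ vertices, define on $[-h_0,h_0]^m$ the function
$$U(h)=\frac a2\|h\|^2-\frac{a-a'}{2m}\sum_{\{j,l\}\in G}(h_j-h_l)^2.$$
The Laplacian of $G$ has norm at most $m$, so the Hessian of $U$ has all eigenvalues at least $a'$.

Put $N=m^3$ and $n=mN$. To draw from $\mu$, first draw $h$ with density proportional to $e^{-NU}$. Then, for each $j$, draw $N$ independent letters from $p_{h_j}$. Parts are pairs (position, letter). The letters $\pm$ have weight $\ln\Lambda$, and the letter $0$ has weight $0$.

Each $\ln p_h(s)$ is concave in $h$. Given any $S$, the posterior of $h$ is therefore log-concave, and the Hessian of its negative logarithm has eigenvalues at least $Na'$. It can be sampled within total variation distance $\xi$ in polynomial time (Lovász and Vempala, 2007). This proves property 2.

By Brascamp and Lieb (1976), the posterior satisfies $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/(Na')$ for smooth $g$. Let $X=\sum_{e\in y\setminus S}v_e$ and $g(h)=\mathbb E(X\mid h,S)$. Cauchy–Schwarz gives
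$$(\partial_jg)^2\le N\,I(h_j)\sum_{i,s}p_{h_j}(s)\,v_{(i,s)}^2,$$
where $i$ ranges over the free positions of group $j$. Hence $\operatorname{Var}g\le\eta\sum_ep_ev_e^2$. Conditional independence gives $\mathbb E\operatorname{Var}(X\mid h,S)\le\sum_ep_ev_e^2$. Adding the two bounds proves property 1.

Finally,
$$\mathbb E_\mu\exp\langle w,\psi\rangle=\frac{\int e^{N\Phi}}{\int e^{-NU}},\qquad\Phi(h)=\sum_jc(h_j)-U(h).$$
The function $\Phi$ is convex, so it is maximised at a vertex of the cube:
$$\max\Phi=m\Big(c(h_0)-\frac{ah_0^2}2\Big)+\frac{2(a-a')h_0^2}m\operatorname{maxcut}(G).$$
Also $\min U=0$, and all partial derivatives of $\Phi$ and $U$ are $O(1)$. We bound each integral above by its maximum times the volume, and below by integrating over a cube of side $1/N$ at the optimiser. This gives
$$\ln\mathbb E_\mu\exp\langle w,\psi\rangle=N\max\Phi+O(m\ln m).$$
One more cut edge changes $N\max\Phi$ by $\Omega(m^2)$. For large $m$, an approximation within a factor $2$ therefore determines the maximum cut, which is NP-hard to compute. ∎

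## Appendix B: Counting Completions of Cycles

*Proof (of Proposition 11).* If $S$ contains a whole cycle, its completion is unique and $\eta(S)=0$. Otherwise, the edges of $S$ split the vertices not yet omitted into $k$ paths, which we call *blocks*. Let $s$ of them be single vertices.

For $k-j\ge3$, there are $\binom sj(k-j-1)!\,2^{k-s-1}$ completions that omit $j$ further vertices. The $O(k^2)$ completions that use at most two blocks can be listed. This gives both $|\mathcal Y|$ and the sampler: choose $j$, the omitted vertices, a cyclic order of the blocks, and their orientations.

Since $\eta(S)\le k$, it remains to prove the covariance bound for large $k$.

*Ports.* Give each block two *ports*. The ports of a non-trivial path are its ends. At a visited single vertex, assign its two edges to its two ports at random. Each new part is now a pair of ports, of one of three kinds:

- a *link* between two blocks;
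- the *omission* of a single vertex;
- an edge $e_*$ joining the ends of a non-trivial block, which is possible only if that block is the only non-trivial one.

Each port lies in exactly one new part. It suffices to prove (1) for these refined parts, since we may take $v$ constant on the refinements of each original part. We set $e_*$ aside until the end.

*Counting.* Let $N(S)=2^s|\mathcal Y_S|$. A refined completion with $j$ omissions has probability $2^j/N(S)$. The count above gives $N(S)=2^{k-1}(k-1)!\,\Phi(S)$, where
$$\Phi(S)=\sum_{j=0}^{k-3}\frac1{j!}\prod_{i<j}\frac{s-i}{k-1-i}+O\Big(\frac{k^2}{(k-1)!}\Big).$$
Put $t=s/k$. For $1\le j\le\sqrt k$, the product equals
$$t^j+\frac1k\Big(\binom{j+1}2t^j-\binom j2t^{j-1}\Big)+O(j^4/k^2).$$
For larger $j$ it lies in $[0,k]$. Summing gives, uniformly in $s$,
$$\ln\Phi(S)=t+\frac{t(t+1)}{2k}+O(k^{-2}).\tag{7}$$
As a function of $(k,s)$, the main term has first derivatives $O(k^{-1})$ and second derivatives $O(k^{-2})$.

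*Pair probabilities.* Let $c_e=1$ for a link and $c_e=2$ for an omission. Then $p_e=c_eN(S+e)/N(S)=\Theta(1/k)$. For a link $e$, let $\bar e$ be the link joining the other two ports of the same two blocks. Define
$$\chi(e,e')=1-|e\cap e'|+\mathbf 1\{e'=e\}-\mathbf 1\{e'=\bar e\},$$
where the last term is zero if $e$ is an omission. This equals $1$ if $e$ and $e'$ share no port and $e'\ne\bar e$, and it equals $0$ otherwise.

When $\chi=1$, we have $p_{ee'}=c_ec_{e'}N(S+e+e')/N(S)$. Distinct parts sharing a port have $p_{ee'}=0$, and $p_{e\bar e}\le1/|\mathcal Y_S|\le2/(k-1)!$. Adopt the convention $p_{ee}=0$, and put $\rho=(k-1)/(k-2)$. Then (7) gives
$$\frac{p_{ee'}}{p_ep_{e'}}=\rho\,\chi(e,e')+\Delta(e,e').$$
If $e$ and $e'$ touch no common block, their effects on $(k,s)$ add, and so $\Delta=O(k^{-2})$. Otherwise $\Delta=O(k^{-1})$.

The probabilities $p_{e'}$ sum to at most $k$, and to at most $4$ over the parts that touch a block of $e$. Hence $\sum_{e'}|\Delta(e,e')|\,p_{e'}=O(1/k)$.

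*The quadratic form.* Put $z_e=p_ev_e$, and suppose for now that $v_{e_*}=0$. With $a$ ranging over the ports,
$$\begin{aligned}\operatorname{Var}\Big(\sum_{e\in y\setminus S}v_e\Big)-\sum_ep_ev_e^2={}&(\rho-1)\Big(\sum_ez_e\Big)^2-\rho\sum_a\Big(\sum_{e\ni a}z_e\Big)^2\\&+\rho\Big(\sum_ez_e^2-\sum_{\text{links }e}z_ez_{\bar e}\Big)+\sum_{e,e'}\Delta(e,e')z_ez_{e'}.\end{aligned}$$
There are $2k$ ports, so the sum over $a$ is at least $(2/k)(\sum_ez_e)^2$. As $\rho-1\le2\rho/k$, the first line on the right is non-positive.

The next term is at most $2\rho\sum_ez_e^2=O(1/k)\sum_ep_ev_e^2$. The last term has the same bound, by the estimate on $\Delta$ and $2|v_ev_{e'}|\le v_e^2+v_{e'}^2$.

Finally, $p_{e_*}\le2/(k-1)!$. Allowing $v_{e_*}\ne0$ increases the left side by at most
$$2p_{e_*}|v_{e_*}|\sum_{e\ne e_*}|v_e|\le\Big(p_{e_*}\sum_{e\ne e_*}\frac1{p_e}\Big)^{1/2}\sum_ep_ev_e^2.$$
The sum of reciprocals is $O(k^3)$, so this is also $O(1/k)\sum_ep_ev_e^2$. ∎
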